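# Robust Minimum Cost Flows Under Consistent Flow Constraints with Many Scenarios: Polylogarithmic Samples and a Bicriteria Approximation Scheme for Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimum cost flow problem under consistent flow constraints (RobMCF≡) asks for one integral flow per demand scenario such that all flows carry the same load on a set of fixed arcs and the largest cost is minimal. We study it for arbitrarily many scenarios. Capacities, integrality and consistency are kept exact, while the balances may be missed. The *defect* is the total transport distance needed to correct them, and we compare it with the total capacity $U$ of the $m$ arcs.

First, we show that $(\log m)^{O(\varepsilon^{-4})}$ random scenarios suffice on every digraph, provided that each scenario is feasible on its own. With high probability, every solution for the sample within a preset budget $\beta$ has a load that serves a new scenario with expected cost at most $(1+\varepsilon)\beta$ and expected defect at most $\varepsilon U$. No constant number of scenarios suffices.

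Second, we give a randomized quasi-polynomial algorithm for feasible instances on digraphs that exclude a fixed minor. For fixed $\varepsilon$, it achieves cost at most $(1+\varepsilon)$ times the optimum and defect at most $\varepsilon U$ in every scenario. On general digraphs, this guarantee is NP-hard to achieve for some $\varepsilon>0$, even with two scenarios.

## 1 Introduction

The RobMCF≡ problem was introduced by Büsing, Koster and Schmitz (2020) to model long-term transport contracts. The load on the contracted arcs is chosen before the demand is known. The flow on all other arcs adapts to the scenario that occurs.

The number of scenarios causes two difficulties. The first is statistical: a scenario list is only a sample, and the contract should also work for demands outside it. The standard guarantees need a sample size that is at least linear in the number of contracted arcs. The second is algorithmic: the dynamic program of Büsing et al. for series-parallel digraphs is exponential in the number of scenarios. They name further graph classes, such as those of bounded treewidth, as future work.

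The main contribution of this paper is to overcome both difficulties when a small amount of additional transport is allowed.

- **Sampling.** On every digraph, polylogarithmically many scenarios control the expected cost of all loads simultaneously, up to an additive error of any fixed fraction of the price-weighted total capacity (Theorem 2, Corollary 1). This holds for nonnegative convex Lipschitz arc costs when the flows on the sample are bounded. Since the bound is uniform, the load may be subject to integrality or any other restriction. The sample size cannot be made constant (Theorem 3).
- **Approximation.** For feasible instances on minor-free digraphs, we obtain a bicriteria quasi-polynomial approximation scheme for the original min-max objective with any number of scenarios (Theorem 4). This covers planar digraphs and digraphs of bounded treewidth. On general digraphs the same task is NP-hard (Theorem 1).

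The guarantees have clear limits. The additional transport is bounded by $\varepsilon U$ and is not included in the cost. The algorithm is therefore of interest when arcs carry few units and a constant share of the capacity is in use. For large capacities, rounding the linear relaxation already suffices (Lemma 1). All bounds are asymptotic for fixed $\varepsilon$.

Section 2 reviews related work, and Section 3 gives the definitions and first observations. Section 4 proves the hardness result. Section 5 bounds the number of scenarios, and Section 6 presents the algorithm. Section 7 concludes.

## 2 Related Work

Büsing et al. (2020) prove that feasibility of RobMCF≡ is strongly NP-complete on acyclic digraphs with two scenarios and unit capacities. They also show that two scenarios represent all others if there is a unique source and a unique sink. Büsing et al. (2022) study the uncapacitated version. For the related integer multicommodity flow problem, Bodlaender et al. (2023) prove hardness results on graphs of bounded treewidth.

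The sample bounds of Kleywegt et al. (2002) and Charikar et al. (2005) grow with the logarithm of the number of first-stage decisions. Those of Calafiore and Campi (2005) grow with their dimension. For convex problems, stable algorithms avoid this dependence (Shalev-Shwartz et al. 2010). They do not provide a bound that holds for all decisions at once, which is what integral loads require. For general convex Lipschitz losses, such a bound needs linearly many samples (Feldman 2016). Briët et al. (2019) relate uniform bounds for smooth functions to locally decodable codes.

Our upper bound treats a few gradient steps as the layers of a circuit and bounds its Rademacher complexity layer by layer, following Bartlett and Mendelson (2002). Unrolled algorithms are analyzed in this spirit by Chen et al. (2020). The new point is that the localization theorem for electrical flows of Schild et al. (2018) bounds the loss per layer on every graph. Our lower bound uses constant flows in a large box, an idea related to the lifting argument of Godefroy and Kalton (2003).

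The algorithm uses an embedding of Cohen-Addad et al. (2023), and it enumerates small samples as in Arora et al. (1999) and Li et al. (2002). Cutting the network into small pieces, as in Baker (1994), does not give our guarantee. It leaves few unbalanced vertices, but they may be far apart.

## 3 Robust Flows with Small Defect

### 3.1 Definition & Notation

Let $G=(V,A)$ be a digraph with $m$ arcs and without loops or isolated vertices. The arcs are split into *fixed* and *free* arcs. We are given capacities $u\in\mathbb Z_{\ge1}^A$, costs $c\in\mathbb Z_{\ge0}^A$, a finite set $\Lambda$ of scenarios, and balances $b^\lambda\in\mathbb Z^V$ for $\lambda\in\Lambda$. We set $U=\sum_a u(a)$. For $y\in\mathbb R^A$, let $\partial y(v)$ be the outflow minus the inflow at $v$. Inequalities and absolute values of vectors and matrices are taken entrywise.

**Definition 1 (Plan).** A *plan* consists of integral vectors $0\le f^\lambda\le u$, $\lambda\in\Lambda$, that agree on the fixed arcs. Their common restriction $\ell$ is the *load*, which we extend by zero to the free arcs. The cost of the plan is $\max_\lambda c\cdot f^\lambda$. A plan is a *robust flow* if $\partial f^\lambda=b^\lambda$ for all $\lambda$.

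An instance is *feasible* if it has a robust flow. The RobMCF≡ problem asks for one of minimum cost, and we denote this cost by $\mathrm{OPT}$.

**Definition 2 (Defect).** The *defect* of a plan in scenario $\lambda$ is
$$\min\Big\{\sum_{a\in A}|z(a)| \;:\; z\in\mathbb R^A,\ \partial(f^\lambda+z)=b^\lambda\Big\}.$$

We call $z$ a *correction*. The defect is the earth mover's distance between the served and the required balances in the underlying undirected graph. By total unimodularity, a finite defect is attained by an integral correction.

### 3.2 Structural Results

We first settle the case of large capacities.

**Lemma 1.** *For a feasible instance, a plan of cost at most $\mathrm{OPT}$ and defect at most $m$ in every scenario can be computed in polynomial time.*

*Proof.* Solve the linear relaxation and round all values down. This preserves capacities and consistency and does not increase the cost. The fractional parts form a correction. ∎

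Next, we combine cost and defect. For prices $p\in\mathbb R_{>0}^A$, the *penalized cost* of a load $\ell$ for balances $b$ is
$$P(\ell,b)=\min\Big\{c\cdot f+\sum_a p(a)|z(a)| : 0\le f\le u,\ f=\ell\text{ on the fixed arcs},\ \partial(f+z)=b\Big\}.$$
This is a minimum cost flow problem, so integral data admit an integral optimum. Substituting $y=f+z-\ell$ gives
$$P(\ell,b)=c\cdot\ell+\min\Big\{\sum_a\psi_a(y(a)) : \partial y=b-\partial\ell\Big\},\tag{1}$$
where
$$\psi_a(t)=\begin{cases}p(a)|t| & \text{if $a$ is fixed},\\ \min_{0\le s\le u(a)}\big(c(a)s+p(a)|t-s|\big)&\text{if $a$ is free}.\end{cases}$$
Each $\psi_a$ is nonnegative, convex and $p(a)$-Lipschitz. It is piecewise linear with integral breakpoints, and $\psi_a(0)=0$.

In our constructions, a scenario is specified by integral *shifts* $s^\lambda\in\mathbb Z^A$ through $b^\lambda=-\partial s^\lambda$. Then $z$ is a correction if and only if the *total flow* $s^\lambda+f^\lambda+z$ is a circulation.

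A *switch* is a directed path of two free arcs of capacity 4. A scenario *sets* it to an integral interval $[\alpha,\alpha']$ of length at most 4 by using the shifts $\alpha$ and $\alpha'-4$. Every integral total flow in this interval passes without correction. Any other value needs a correction on the switch of at least its distance from the interval.

**Example 1.** Exact feasibility is strongly NP-hard on series-parallel digraphs when $|\Lambda|$ is unbounded. We reduce from monotone 1-in-3-SAT. Join two vertices by one branch per variable and by a further switch that is always set to $\{-1\}$. A branch consists of a fixed arc of capacity 1 with a parallel switch, followed by a second switch.

There is one scenario per clause. It sets the two switches to $\{0\}$ and $[0,1]$ for the variables of the clause, and to $[-1,0]$ and $\{0\}$ for all other variables. A load serves this scenario if and only if it selects exactly one variable of the clause.

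## 4 Complexity for General Digraphs

On general digraphs, the problem stays hard when a small defect is allowed.

**Theorem 1.** *There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish feasible instances from instances in which every plan has defect more than $\varepsilon_0U$ in some scenario. This holds for two scenarios, zero costs and capacities at most 4.*

*Proof.* Consider 3-CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\alpha$-fraction of the clauses (Feige 1998).

For each occurrence $o$, create a fixed arc $(v_o,w_o)$ of capacity 1 and shift 0. Add the following switches.

- For each variable, link its five fixed arcs into a directed cycle by five switches. They are set to $[0,1]$ in scenario 1 and to $\{0\}$ in scenario 2.
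- For each clause, create vertices $x$ and $x'$. A positive occurrence $o$ receives switches from $x$ to $v_o$ and from $w_o$ to $x'$. For a negative occurrence, exchange $x$ and $x'$. These switches are set to $\{0\}$ in scenario 1 and to $[0,1]$ in scenario 2.
- A clause with $\nu$ negative literals has a return switch from $x'$ to $x$. It is set to $\{0\}$ in scenario 1 and to $[1-\nu,3-\nu]$ in scenario 2.

Without corrections, scenario 1 requires equal loads on all occurrences of a variable, and scenario 2 requires a true literal in every clause. So a satisfiable formula gives a feasible instance.

Conversely, take a plan with both defects at most $\varepsilon_0U$. Its integral corrections are nonzero on at most $2\varepsilon_0U$ arcs. Call a clause *spoiled* if such an arc lies in its return switch, or in a fixed arc or switch at an occurrence of one of its variables. Each arc spoils at most five clauses.

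Give each variable the load of its first occurrence. The two requirements above hold at every unspoiled clause, so it is satisfied. As $U$ is 83 times the number of clauses, any $\varepsilon_0<\alpha/830$ proves the claim. ∎

## 5 Number of Scenarios for General Digraphs

### 5.1 A Polylogarithmic Upper Bound

We work in a setting that contains (1). Each arc has a *price* $p(a)>0$ and a *range* $r(a)>0$, and $W=\sum_a p(a)r(a)$. We make two assumptions on every scenario $\lambda$.

- **(A1)** Each arc has a nonnegative, convex, $p(a)$-Lipschitz cost function $\psi_a^\lambda$ on $\mathbb R$ with $\psi_a^\lambda(0)=0$.
- **(A2)** There is a vector $y^\lambda$ with $\partial y^\lambda=b^\lambda$ and $|y^\lambda|\le r$.

For a first-stage vector $x\in\mathbb R^A$ with $|x|\le r$, let
$$Q^\lambda(x)=\inf\Big\{\sum_a\psi_a^\lambda(y(a)) : \partial y=b^\lambda-\partial x\Big\}.$$
Let $\overline Q^\lambda(x)\in[0,\infty]$ be the same infimum with the additional constraint $|y|\le r$.

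We normalize a flow $y$ as $v=y/r$ and give $\mathbb R^A$ the norm $\|v\|^2=\sum_a\omega(a)v(a)^2$, where $\omega=pr/W$. The weights $\omega$ sum to 1. Let $\Pi$ be the orthogonal projection whose kernel is the space of normalized circulations. The network structure enters only through the following result.

**Localization Theorem (Schild et al. 2018).** *Let $B$ be the edge-vertex incidence matrix of a graph with $m$ edges, and let $C$ be a positive diagonal matrix of conductances. The entrywise absolute value of $C^{1/2}B(B^{\mathsf T}CB)^{+}B^{\mathsf T}C^{1/2}$ has spectral norm at most $L=O(1+\log^2m)$.*

Parallel edges are allowed, since merging them does not change this norm. For the conductances $r^2/\omega$, the map $v\mapsto\sqrt\omega\,v$ is a positive diagonal isometry that turns $\Pi$ into the matrix above. Hence $|\Pi|$ has operator norm at most $L$ in our norm.

Fix $\varepsilon\in(0,1]$, and put $\eta=\varepsilon/4$ and $k=\lceil\eta^{-2}\rceil$. We replace the optimal flow by the result of $k$ gradient steps. The function $\tilde\psi_a^\lambda(t)=\psi_a^\lambda(r(a)t)/(p(a)r(a))$ is 1-Lipschitz. Its Moreau envelope
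$$\varphi_a^\lambda(t)=\min_s\Big(\tilde\psi_a^\lambda(s)+\frac{(t-s)^2}{2\eta}\Big)$$
is convex and satisfies $\tilde\psi^\lambda_a-\eta/2\le\varphi^\lambda_a\le\tilde\psi^\lambda_a$. Its derivative lies in $[-1,1]$ and is $(1/\eta)$-Lipschitz. Thus $T_a^\lambda(t)=t-\eta(\varphi_a^\lambda)'(t)$ is 1-Lipschitz.

Let $T^\lambda$ apply these maps coordinatewise. With $w=(y^\lambda-x)/r$, define
$$v_0=\Pi w,\qquad v_{j+1}=(I-\Pi)T^\lambda(v_j)+\Pi w,\qquad g(\lambda,x)=\sum_a\omega(a)\tilde\psi_a^\lambda(v_k(a)).\tag{2}$$

**Lemma 2.** *For all $\lambda$ and $|x|\le r$, we have $0\le g(\lambda,x)\le7/\varepsilon$ and*
$$Q^\lambda(x)\le W g(\lambda,x)\le\overline Q^\lambda(x)+\eta W.$$

*Proof.* The normalized solutions of $\partial y=b^\lambda-\partial x$ form the affine space $\mathcal A=w+\ker\Pi$. All iterates lie in $\mathcal A$, which gives $Q^\lambda(x)\le Wg(\lambda,x)$.

Let $\Phi(v)=\sum_a\omega(a)\varphi_a^\lambda(v(a))$. Its gradient in our inner product has norm at most 1 and is $(1/\eta)$-Lipschitz. With $G_j=(I-\Pi)\nabla\Phi(v_j)$, recursion (2) reads $v_{j+1}=v_j-\eta G_j$. For every $v\in\mathcal A$, smoothness and convexity give
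$$\Phi(v_{j+1})\le\Phi(v_j)-\frac\eta2\|G_j\|^2\le\Phi(v)+\frac{\|v_j-v\|^2-\|v_{j+1}-v\|^2}{2\eta}.$$
The values $\Phi(v_j)$ do not increase, so summing yields $\Phi(v_k)\le\Phi(v)+\|v_0-v\|^2/(2\eta k)$.

If $|v|\le1$, then $\|v_0-v\|=\|(I-\Pi)v\|\le1$, and hence $\Phi(v_k)\le\Phi(v)+\eta/2$. Passing from $\varphi$ to $\tilde\psi$ loses at most another $\eta/2$. This proves $Wg(\lambda,x)\le\overline Q^\lambda(x)+\eta W$.

Finally, $\|v_0\|\le\|w\|\le2$ and each step has length at most $\eta$. Therefore $0\le g\le\|v_k\|\le2+k\eta\le7/\varepsilon$. ∎

The number of steps does not depend on the network. We now show that so few steps cannot overfit a sample. For a family $F\subseteq\mathbb R^N$ and independent uniform signs $\sigma_i$, the *Rademacher complexity* is
$$\mathcal R(F)=\mathbb E_\sigma\sup_{f\in F}\frac1N\sum_{i=1}^N\sigma_if_i .$$
It is nonnegative, invariant under translation and subadditive, and $\mathcal R(\alpha F)=|\alpha|\mathcal R(F)$. It does not increase if a 1-Lipschitz function, possibly depending on $i$, is applied to each coordinate (Shalev-Shwartz and Ben-David 2014, Lemma 26.9).

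**Lemma 3.** *For all $\lambda_1,\dots,\lambda_N$, the family $\{(g(\lambda_i,x))_{i\le N}:|x|\le r\}$ has Rademacher complexity at most $(1+L)^{k+1}/\sqrt N$.*

*Proof.* Each scalar in (2) defines a family in $\mathbb R^N$, indexed by $x$. Let $\rho_j(a)$ be the Rademacher complexity of the family of $v_j(a)$.

The family of $w(a)$ is a translate of $\{t\mathbf 1:|t|\le1\}$. Its complexity is $\mathbb E|\sum_i\sigma_i|/N\le1/\sqrt N$. Applying the rules above to (2), arc by arc, gives
$$\rho_0\le\frac{|\Pi|\mathbf 1}{\sqrt N},\qquad\rho_{j+1}\le(I+|\Pi|)\rho_j+\frac{|\Pi|\mathbf 1}{\sqrt N}.$$
Since $\|\mathbf 1\|=1$, the Localization Theorem and induction yield $\|\rho_j\|\le((1+L)^{j+1}-1)/\sqrt N$. The family of $g$ has complexity at most $\sum_a\omega(a)\rho_k(a)\le\|\rho_k\|$. ∎

The two lemmas give the sampling bound.

**Theorem 2.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1]$. Draw $\lambda_1,\dots,\lambda_N$ independently from any distribution on $\Lambda$, where*
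$$N\ge N_0(m,\varepsilon):=\big\lceil64\,\varepsilon^{-2}(1+L)^{2k+2}\big\rceil=(2+\log m)^{O(\varepsilon^{-2})}.$$
*Then*
$$\Gamma=\sup_{|x|\le r}\Big(\mathbb E_\lambda Q^\lambda(x)-\frac1N\sum_{i=1}^N\overline Q^{\lambda_i}(x)\Big)$$
*satisfies $\mathbb E\,\Gamma\le\varepsilon W/2$ and $\Pr[\Gamma>\varepsilon W]\le\exp(-\varepsilon^4N/98)$.*

*Proof.* Let $Z=\sup_x\big(\mathbb E_\lambda g(\lambda,x)-\frac1N\sum_ig(\lambda_i,x)\big)$. Lemma 2 gives $\Gamma\le(Z+\eta)W$.

By symmetrization, $\mathbb EZ$ is at most twice the expected Rademacher complexity (Shalev-Shwartz and Ben-David 2014, Lemma 26.2). So Lemma 3 gives $\mathbb EZ\le\varepsilon/4$.

Replacing one sampled scenario changes $Z$ by at most $7/(\varepsilon N)$. McDiarmid's inequality then gives $\Pr[Z>\mathbb EZ+\varepsilon/2]\le\exp(-\varepsilon^4N/98)$. ∎

For the RobMCF≡ problem, we obtain a guarantee for scenarios outside the sample.

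**Corollary 1.** *Let every scenario be feasible on its own. Fix $\beta>0$, $\varepsilon\in(0,1]$ and a distribution on $\Lambda$, and draw $N\ge N_0(m,\varepsilon^2/2)$ scenarios independently. With probability $1-\exp(-\Omega(\varepsilon^8N))$, the following holds for every robust flow of cost at most $\beta$ for the sample. Its load extends to a plan for $\Lambda$ with expected scenario cost at most $(1+\varepsilon)\beta$ and expected defect at most $\varepsilon U$.*

*Proof.* Take $r=u$ and the uniform price $p=2\beta/(\varepsilon U)$, so that $W=2\beta/\varepsilon$. Assumption (A2) holds because each scenario is feasible.

The load $\ell$ of such a robust flow satisfies $c\cdot\ell+\overline Q^{\lambda_i}(\ell)\le\beta$ for all $i$. By (1) and Theorem 2 with accuracy $\varepsilon^2/2$, we get $\mathbb E_\lambda P(\ell,b^\lambda)\le(1+\varepsilon)\beta$ for all these loads with the stated probability. Integral minimizers form a plan. Its expected cost is at most $(1+\varepsilon)\beta$, and its expected defect is at most $2\beta/p=\varepsilon U$. ∎

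### 5.2 No Constant Number Suffices

The dependence on $m$ in Corollary 1 cannot be removed.

**Theorem 3.** *For every $N\ge2$, there is an instance with zero costs, capacities at most 4 and $2^{2^{O(N\log N)}}$ arcs with the following property. Any $N$ scenarios have a common robust flow such that every plan with the same load has defect at least $U/40$ in at least half of all scenarios.*

*Proof.* Let $t=\lceil\log_2(2N)\rceil$, $J=(\mathbb F_2^t)^N$ and $n=|J|$. Let $S\subseteq J$ consist of the elements in which at least one of the $N$ blocks is zero. Then $|S|\le n/2$. Write $\chi_s(i)=(-1)^{s\cdot i}$ for $s,i\in J$.

*The lanes.* For $i\in J$, let $e_i=(\chi_s(i))_{s\notin S}$. Consider the box $\{1,\dots,M\}^{J\setminus S}$ with $M=8n^2$. A *lane of type $i$* leads from a point $v$ to $v+e_i$ whenever both lie in the box. It is *inner* if all coordinates of $v$ lie in $(n,M-n]$, and *outer* otherwise. The fraction of inner lanes is at least $(1-2n/M)^n\ge3/4$.

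*The network.* An outer lane is a switch that is always set to $[-1,1]$. An inner lane consists of two elements in series. Each element is a fixed arc of capacity 2 and shift $-1$ with a parallel switch. A lane has total capacity at most 20.

The scenario set is $J$. On an inner lane of type $i$, scenario $\lambda$ sets the first switch to $\{0\}$ if $\chi_\lambda(i)=1$, and the second one otherwise. The remaining switch is set to $[-2,2]$.

For $\tau\in J$, let the load $\ell_\tau$ be $1+\chi_\tau(i)$ on the first fixed arc and $1-\chi_\tau(i)$ on the second. Put $s=\tau+\lambda$. In scenario $\lambda$, the total flow $\chi_s(i)$ passes this lane without correction. A total flow $y$ needs a correction of at least $|y-\chi_s(i)|$.

*Case $s\in S$.* Orthogonality of characters gives $\sum_i\chi_s(i)e_i=0$. So the steps $\chi_s(i)e_i$, taken in a fixed order, form a closed walk of length $n$. Add up all translates of this walk that stay in the box. The resulting circulation has value $\chi_s(i)$ on every inner lane of type $i$, and value $0$ or $\chi_s(i)$ on every outer one. Hence $\ell_\tau$ serves $\lambda$ with defect zero.

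*Case $s\notin S$.* The coordinate $v_s$ increases by $\chi_s(i)$ along every lane of type $i$. Every circulation $y$ therefore satisfies $\sum\chi_s(i)y=0$, where the sum runs over all lanes. Its correction is at least
$$\sum_{\text{inner}}\big(1-\chi_s(i)y\big)+\sum_{\text{outer}}\big(-1-\chi_s(i)y\big)=\#\text{inner}-\#\text{outer}\ge\frac U{40}.$$

Given $\lambda_1,\dots,\lambda_N$, let $\tau$ agree with $\lambda_j$ in block $j$. The first case applies to every $\lambda_j$, and the second case applies to at least half of $J$. The network has at most $6nM^n$ arcs. ∎

## 6 RobMCF≡ Problem on Minor-Free Digraphs

In this section, the underlying graph of $G$ has no $K_h$ minor, and $h$ and $\varepsilon\in(0,1]$ are fixed. The instance is feasible. By Lemma 1, we may assume $U\le m/\varepsilon$.

Let $\beta$ be the least power of two with $\beta\ge\max\{\mathrm{OPT},1\}$. We set
$$\gamma=\frac{\varepsilon^2}{32},\qquad p_0=\frac{2\beta}{\varepsilon U}.$$
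The algorithm will try all possible values of $\beta$.

### 6.1 Reduction to Small Treewidth

We use the following result for unit edge lengths and apply it to each component of $G$.

**Embedding Theorem (Cohen-Addad et al. 2023).** *For a $K_h$-minor-free graph $G$ and $\gamma>0$, a randomized polynomial algorithm constructs an edge-weighted graph $H$ with $V\subseteq V(H)$ whose treewidth is polynomial in $\log m$ and $1/\gamma$. For all $v,w\in V$, we always have $\operatorname{dist}_H(v,w)\ge\operatorname{dist}_G(v,w)$, and $\mathbb E\operatorname{dist}_H(v,w)\le(1+\gamma)\operatorname{dist}_G(v,w)$.*

After contracting edges of length zero, all lengths in $H$ are positive. For an arc $a$, let $\operatorname{dist}_H(a)$ be the distance between its ends. As capacities and loads belong to arcs, we need to keep most arcs themselves.

**Lemma 4.** *In expected polynomial time, one can find such a graph $H$ and a set $D\subseteq A$ with $\sum_{a\in D}u(a)\operatorname{dist}_H(a)\le4\gamma U$ such that $H$ together with $A\setminus D$ has treewidth polynomial in $\log m$ and $1/\gamma$.*

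*Proof.* The sum $\sum_au(a)(\operatorname{dist}_H(a)-1)$ has nonnegative terms and expectation at most $\gamma U$. Repeat the construction until it is at most $2\gamma U$. Let $D$ consist of the arcs with $\operatorname{dist}_H(a)\ge2$. These satisfy $\operatorname{dist}_H(a)\le2(\operatorname{dist}_H(a)-1)$, which proves the first claim.

For $v\in V$, let $B(v)$ be the set of vertices of $H$ at distance less than 1 from $v$. Take a tree decomposition of $H$ and add $v$ to all bags that meet $B(v)$. As $B(v)$ is connected, these bags form a subtree. If several balls share a vertex, their centers are pairwise adjacent in $G$, so there are fewer than $h$ of them. Thus each bag grows by a factor of at most $h$.

Let $(v,w)\in A\setminus D$. On a shortest path from $v$ to $w$ in $H$, the first vertex outside $B(v)$ lies in $B(w)$. It shares a bag with its predecessor, and this bag now contains $v$ and $w$. ∎

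We define an auxiliary network $G'$ with two kinds of arcs.

- Each arc of $A\setminus D$ keeps its capacity and stays fixed or free. It has cost $\min\{c(a),p_0\}$, price $p_0$ and range $u(a)$.
- For each $a\in D$, choose a shortest path in $H$ between its ends. Every edge on one of these paths becomes an arbitrarily oriented free arc of capacity 0 and cost 0. Its price is $p_0$ times its length. Its range is the total capacity of the arcs of $D$ whose path uses it.

New vertices have balance zero. From now on, $P$ and $W$ refer to $G'$. We have $W\le(1+4\gamma)p_0U\le4\beta/\varepsilon$. The number $m'$ of arcs of $G'$ and the sum $R$ of all ranges are polynomial in $m$.

Take an optimal robust flow, and reroute its flow on $D$ along the chosen paths as a correction. We call the result the *reference solution*. Its flow plus correction is bounded by the ranges in absolute value. In every scenario, its penalized cost is at most
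$$\mathrm{OPT}+4\gamma p_0U=\mathrm{OPT}+8\gamma\beta/\varepsilon.\tag{3}$$

Solutions for $G'$ can be transferred back without loss.

**Lemma 5.** *Given a load $\ell$ for $G'$, one can compute in polynomial time a plan for $G$ such that, in every scenario $\lambda$, the cost plus $p_0$ times the defect is at most $P(\ell,b^\lambda)$.*

*Proof.* Take an integral minimizer $(f,z)$ for $P(\ell,b^\lambda)$ and extend $f$ by zero to $D$. The correction $z$ decomposes into cycles and into paths between vertices of $V$. Since distances in $H$ are at least those in $G$, each path can be replaced by a shortest path in $G$ at no higher price.

Finally, on every arc with $c(a)>p_0$, move the flow into the correction. This does not increase the penalized cost, and the original and the truncated costs now agree on the remaining flow. Consistency is preserved because the same arcs are emptied in all scenarios. ∎

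### 6.2 Approximation Scheme

Theorem 2 controls averages, whereas the objective is a maximum. We bridge this gap by splitting $G'$ into parts whose loads can be chosen independently.

Compute a tree decomposition of $G'$ whose width $\theta$ is within a constant factor of the treewidth. This takes time $2^{O(\theta)}$ times a polynomial (Korhonen 2021). Let the *weight* of an arc be $p(a)r(a)$, and put $q=\lceil4\gamma^{-2}\ln(2|\Lambda|)\rceil$.

**Lemma 6.** *The arcs of $G'$ can be partitioned into at most $2q+1$ parts, each of which is a single arc or has weight at most $2W/q$. The vertices shared by different parts lie in a set $X$ of size at most $q(\theta+1)$.*

*Proof.* Assign each arc to a node whose bag contains its ends, and root the tree. Repeatedly mark a lowest node whose remaining subtree has weight at least $W/q$, and remove this subtree. At most $q$ nodes are marked. Let $X$ be the union of their bags.

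Each component of the tree without the marked nodes defines a piece of weight less than $W/q$. Each arc assigned to a marked node forms a piece of its own. Different pieces meet only in $X$. Fewer than $q$ pieces have weight above $W/q$, and each of them is a single arc. Pack the other pieces greedily into at most $q+1$ parts of weight at most $2W/q$. ∎

Let $W_j$ be the weight of part $j$, and let $P_j(\ell,d)$ be the penalized cost within this part for balances $d$. Let $\overline P_j(\ell,d)$ be the corresponding value of (1) under the additional constraint $|y|\le r$.

An integral balance vector for part $j$ is *plausible* if it agrees with some $b^\lambda$ outside $X$ and has entries in $[-R,R]$ on $X$. There are at most $|\Lambda|(2R+1)^{|X|}$ plausible vectors.

**Algorithm 1**

**Input:** The network $G'$, its parts, and the scenarios $\Lambda$

**Output:** A plan for $G$

**Method:**

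1. For each part that is a single arc, list all its loads.
2. Put $N=N_0(m',\gamma)$. For each other part $j$ and each $N$-tuple $(d_1,\dots,d_N)$ of plausible vectors, compute a load that minimizes $\sum_i\overline P_j(\ell,d_i)$. Add it to the list of the part if the minimum is finite.
3. Among all combinations of one listed load per part, choose a load $\ell$ that minimizes $\max_\lambda P(\ell,b^\lambda)$.
4. Return the plan given by Lemma 5.

**Lemma 7.** *The load chosen in step 3 satisfies $\max_\lambda P(\ell,b^\lambda)\le\mathrm{OPT}+\varepsilon\beta/2$.*

*Proof.* Restrict the reference solution to part $j$. Let $\ell_j^*$ be its load, $d_j^\lambda$ its balances and $\kappa_j^\lambda$ its penalized cost. The vectors $d_j^\lambda$ are plausible and satisfy (A2). Moreover, $\sum_jd_j^\lambda=b^\lambda$ and $\overline P_j(\ell_j^*,d_j^\lambda)\le\kappa_j^\lambda$.

Consider a part that is not a single arc, and let $\mu$ be any distribution on $\Lambda$. Draw $\lambda_1,\dots,\lambda_N$ from $\mu$, and let $\hat\ell$ be the listed load for $(d_j^{\lambda_i})_{i\le N}$. By its choice,
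$$\sum_i\overline P_j(\hat\ell,d_j^{\lambda_i})\le\sum_i\kappa_j^{\lambda_i}.$$
Apply Theorem 2 to part $j$ and take the expectation over the sample. It follows that some listed load $\ell$ satisfies
$$\mathbb E_{\lambda\sim\mu}\big[P_j(\ell,d_j^\lambda)-\kappa_j^\lambda\big]\le\gamma W_j .$$
This holds for every $\mu$. By the minimax theorem, there is a random listed load $\ell_j$ with
$$\mathbb E\,P_j(\ell_j,d_j^\lambda)\le\kappa_j^\lambda+\gamma W_j\qquad\text{for all }\lambda\in\Lambda .$$
For a part that is a single arc, take $\ell_j=\ell_j^*$.

Draw the loads $\ell_j$ independently. A change of the load can be offset by a correction on the same arcs, and costs in $G'$ do not exceed prices. Hence $P_j(\ell_j,d_j^\lambda)$ varies in an interval of length at most $2W_j$. Over the random parts, the squares of these lengths sum to at most $8W^2/q$.

By Hoeffding's inequality, $\sum_jP_j(\ell_j,d_j^\lambda)$ exceeds its mean by more than $\gamma W$ with probability at most $\exp(-\gamma^2q/4)\le1/(2|\Lambda|)$. So one combination $\ell$ avoids this event for all scenarios. With (3), it satisfies
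$$P(\ell,b^\lambda)\le\sum_jP_j(\ell_j,d_j^\lambda)\le\mathrm{OPT}+\frac{8\gamma\beta}\varepsilon+2\gamma W\le\mathrm{OPT}+\frac{\varepsilon\beta}2 .\qquad∎$$

It remains to separate cost from defect and to bound the running time.

**Theorem 4.** *Fix $h$ and $\varepsilon\in(0,1]$. Let a feasible RobMCF≡ instance be given whose underlying graph has no $K_h$ minor. A randomized algorithm computes a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ with defect at most $\varepsilon U$ in every scenario. Its expected running time is a polynomial in the input size times*
$$\exp\!\Big((2+\log m)^{O_h(\varepsilon^{-4})}\log^2(2|\Lambda|)\Big).$$

*Proof.* For the correct $\beta$, Lemmas 5 and 7 give a plan in which the cost plus $p_0$ times the defect is at most $\mathrm{OPT}+\varepsilon\beta/2\le2\beta$ in every scenario. Its defect is therefore at most $2\beta/p_0=\varepsilon U$.

If $\mathrm{OPT}\ge1$, then $\beta<2\,\mathrm{OPT}$, and the cost is at most $(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the cost is an integer below 1 and hence zero. We run Algorithm 1 for all powers of two up to $2(1+c\cdot u)$ and return the cheapest plan that meets the defect bound.

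In step 2, the flows $y$ may be taken integral, since ranges and breakpoints are integral. We use dynamic programming over the tree decomposition. For each vertex of a bag and each of the $N$ balance vectors, a state records the net outflow over the arcs processed so far. There are at most $(4R+1)^{N(\theta+1)}$ states per bag. Processing an arc means trying its load and its $N$ flow values. Joining two subtrees adds their states, and a vertex is dropped only if its $N$ balances are met.

Each list has at most $(|\Lambda|(2R+1)^{|X|+1})^N$ entries. Step 3 combines at most $2q+1$ lists and solves $|\Lambda|$ minimum cost flow problems per combination. Substituting the bounds on $N$, $\theta$, $q$ and $|X|$ gives the running time. ∎

## 7 Conclusion

We studied the RobMCF≡ problem with a defect of any fixed fraction of the total capacity. If each scenario is feasible on its own, polylogarithmically many random scenarios suffice on every digraph to choose a load that works in expectation. A constant number does not. For feasible instances on minor-free digraphs, this yields a quasi-polynomial bicriteria scheme for the min-max objective with arbitrarily many scenarios. On general digraphs, the same guarantee is NP-hard to achieve.

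Three questions remain open. The first is to close the gap between the polylogarithmic sample bound and the nearly doubly logarithmic lower bound of Theorem 3. The second is whether the scheme can run in polynomial time. The third is whether, on minor-free digraphs, the defect can be bounded relative to the volume of an optimal flow instead of the total capacity.
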